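# Unimprovable Learning Machines

Claude

*Autonomous unpublished manuscript*

Call a learner *unimprovable* if no rival can identify more languages, or converge sooner, without losing a language or converging later somewhere. We show that an unimprovable machine identifies a collection from text exactly when the collection lies within a uniformly recursive family satisfying Angluin's tell-tale condition. To supply every identifiable collection with an unimprovable learner takes exactly the halting problem. To supply every machine with an unimprovable learner that is at least as good takes exactly Kleene's 𝒪. Parallel results are given for informants.

## SECTION 1: INTRODUCTION

A learner may be judged by how much it learns or by how soon it learns. Osherson, Stob, and Weinstein (1982) sought ideal machines under each standard separately, and found few. Any machine that identifies an infinite language from text is surpassed by one that identifies more (their Proposition 2). And there are collections on which every successful machine is surpassed by a quicker one (their Proposition 3).

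Neither result asks what the improvement costs. The machine that learns more may be slower on the old languages, and the machine that is quicker on a given collection may have given up languages outside it. It is therefore natural to apply both standards at once. *When is there a machine that cannot be bettered in either respect without some loss? And can a given machine always be improved until it is of this kind?* We answer both questions, and determine exactly which oracles are needed where machines do not suffice.

Earlier work on speed holds the collection of languages fixed. Gold (1967) showed that no method is uniformly faster than identification by enumeration, and Jantke and Beick (1981) characterized the classes of functions that have optimal machines. Case and Moelius (2008, 2011) showed that the characterizations known for functions fail for languages presented by text. Schulte (1999) described the methods of undominated speed without regard to computability.[1] To our knowledge, neither the collections admitting machines that are optimal in both respects, nor the difficulty of optimizing a given machine, has been determined before.

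Section 2 contains the definitions for texts. Section 3 contains the principal results, Propositions 2, 4, and 5. Sections 4 and 5 treat informants, and Section 6 collects the answers.

[1] Our preliminary Proposition 1 adapts Schulte's criterion that a method always "project" its current conjecture. For maximality of scope alone, see also Case and Fulk (1999). Charikar and Pabbaraju (2025) study undominated speed for language generation, again over a fixed collection.

## SECTION 2: TEXT-IDENTIFICATION

### 2.1 Languages, Texts, and Learners

Let N = {0, 1, 2, …}. Programs are coded as numbers, and W_p is the set of inputs on which program p halts with output 1. We call p an *index* for W_p. If p halts on every input with output 0 or 1, it is a *test* for W_p. Until Section 4, a *language* is a nonempty recursively enumerable (r.e.) set.

A *text* for L is an infinite sequence, with repetitions permitted, whose range is L. Its initial segment of length n ≥ 1 is t[n]. SEQ is the set of nonempty finite sequences, effectively listed as s₀, s₁, … . For s ∈ SEQ we write |s| for the length, Rng(s) for the range, and sx for s followed by x. A sequence counts as an extension of itself.

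A *learner* is any partial function from SEQ to N. It is an *X-learner* if it is partial recursive in the set X, and a *machine* if it is partial recursive. The conjectures of an X-learner are ordinary programs, with no access to X.

A learner M *identifies* L if, on each text t for L, it is defined on every t[n] and its values are eventually one fixed index for L. The least n from which they are constant is the *convergence length*, c(M, t). The *scope*, Sc(M), is the set of languages that M identifies. M identifies a collection if the collection is included in Sc(M). A collection is *identifiable* if some machine identifies it. M is *consistent* if it is total and Rng(s) ⊆ W_{M(s)} for all s ∈ SEQ.

We use the lemma of Blum and Blum (1975): if M identifies L, there is a *locking sequence* for L, that is, an s with Rng(s) ⊆ L = W_{M(s)} such that M(r) = M(s) for every extension r of s with Rng(r) ⊆ L.

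### 2.2 Improvement

Write M′ ≽ M, and say that M′ is *at least as good as* M, if

(a) Sc(M′) ⊇ Sc(M), and

(b) c(M′, t) ≤ c(M, t) for every text t for a member of Sc(M).

M′ *improves* M if M′ ≽ M but not M ≽ M′. M is *unimprovable* if no learner improves it. We shall see that for a machine it makes no difference whether the rivals must also be machines.

### 2.3 Tell-Tale Families

A sequence B₀, B₁, … of languages is a *tell-tale family relative to X* if

(i) B_i = W_{g(i)} for some X-recursive function g;

(ii) the relation x ∈ B_i is X-recursive; and

(iii) there are finite sets T_i ⊆ B_i, uniformly X-r.e., such that T_i ⊆ B_j ⊊ B_i holds for no i and j.

T_i is a *tell-tale* for B_i. When X = ∅ we speak simply of a *tell-tale family*. In that case, by (ii), the values of g may be taken to be tests.

Angluin (1980) proved that the tell-tale families are the uniformly recursive families that a machine can identify using the family's own indices. The pattern languages are a familiar example.

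### 2.4 Oracles

The following facts may be found in Rogers (1967). K is the halting problem and K′ its jump. The set Inf = {e : W_e is infinite} is Π⁰₂-complete and has the degree of K′.

Kleene's 𝒪 is Π¹₁-complete. Hence it is not hyperarithmetical, and it decides every Π¹₁ or Σ¹₁ relation on numbers. There is a uniformly recursive sequence of nonempty trees U_e of finite tuples of numbers such that {e : U_e has no infinite branch} has the degree of 𝒪.

## SECTION 3: UNIMPROVABLE TEXT-IDENTIFICATION

### 3.1 Unimprovable Learners

Call s *final* for M if s begins a text t for a member of Sc(M) with c(M, t) ≤ |s|. Such a t is a *witness* for s. It is necessarily a text for W_{M(s)}. The definitions give at once:

(\*) If M′ ≽ M and s is final for M, then s is final for M′, and W_{M′(s)} = W_{M(s)}.

An *idle revision* is a pair s, sx with M(s) ≠ M(sx) but W_{M(s)} = W_{M(sx)}.

**Proposition 1.** A learner is unimprovable if and only if every sequence is final for it and it makes no idle revision. Moreover, an X-learner that can be improved is improved by some X-learner.

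*Proof.* Suppose that M meets the two conditions, and let M′ ≽ M. By (\*), the two learners conjecture the same language on every sequence. Let t be a text for L ∈ Sc(M′). From c(M′, t) onward, all of M's conjectures on t are indices for L. Since no revision is idle, they are the same index. Hence M ≽ M′.

Now let the X-learner M violate one of the conditions. There are three cases.

*Case 1: some nonempty finite set is included in no member of Sc(M).* Let E be a minimal such set. Let M′ give a fixed index for E on sequences with range E, and agree with M elsewhere. Nothing changes on texts for members of Sc(M). By minimality, a sequence whose range is a proper subset of E begins a text for a member of Sc(M), so M is defined on it. Thus M′ also identifies E.

*Case 2: Case 1 fails, but some sequence is not final.* Every sequence now begins a text for a member of Sc(M), and so has a final extension. Hence there are r and x such that rx is final and r is not. Put M′(r) = M(rx), and let M′ agree with M elsewhere. On any text for a member of Sc(M) that begins with r, M converges later than |r|. So the change does no harm, and M′ ≽ M. On a witness for rx, M′ converges strictly sooner.

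*Case 3: every sequence is final, but r, rx is an idle revision.* Obtain M′ by replacing the output M(rx), wherever it occurs, with M(r). Again M′ ≽ M, and M′ converges strictly sooner on a witness for rx.

In each case M′ is an X-learner that improves M. □

In particular, an unimprovable learner is consistent, and it identifies every language that it conjectures.

### 3.2 Collections with Unimprovable Machines

Consistency says nothing about speed. It is nevertheless the only obstacle to the existence of an unimprovable machine.

**Proposition 2.** For any collection 𝓛 of languages, the following are equivalent.

(a) An unimprovable machine identifies 𝓛.

(b) A consistent machine identifies 𝓛.

(c) 𝓛 is included in a tell-tale family.

Moreover, from a program for a consistent machine G one can compute a program for an unimprovable machine that identifies Sc(G) and conjectures only tests.

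*Proof.* We have just seen that (a) implies (b). The rest follows from three lemmas, which we state with oracles for later use.[2]

**Lemma 1.** Let G be a total machine. Then Sc(G) is included in a tell-tale family relative to K. If G is consistent, Sc(G) is included in a tell-tale family.

*Proof of Lemma 1.* For the first assertion put X = K and

H_k = Rng(s_k) ∪ W_{G(s_k)}.

For the second put X = ∅ and

H_k = Rng(s_k) ∪ {x : G(s_k x) = G(s_k)}.

In both cases the sets H_k are uniformly r.e. and uniformly X-recursive. In both cases also H_k ⊆ Rng(s_k) ∪ W_{G(s_k)}; in the second this follows from consistency.

Call k *stable* if G(r) = G(s_k) for every extension r of s_k with Rng(r) ⊆ H_k. The unstable numbers form an r.e. set, of which we fix an enumeration. Two facts are needed.

(1) Every L ∈ Sc(G) equals H_k for some stable k.

(2) If j is stable, L ∈ Sc(G), and Rng(s_j) ⊆ L ⊆ H_j, then L = H_j.

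For (1), let s_k be a locking sequence for L. For (2), observe that G converges to G(s_j) on any text for L that begins with s_j. Thus W_{G(s_j)} = L, whence H_j ⊆ L.

Say that a finite set D *admits* k if Rng(s_k) ⊆ D ⊆ H_k and, for every j < k,

j is unstable, or Rng(s_j) ⊈ H_k, or D ⊈ H_j.

This relation is X-r.e., and 0 is admitted. For admitted k, let D_k be the first set found to admit it, and put

B_k = D_k ∪ {x ∈ H_k : k is not enumerated as unstable within x steps}.

Then D_k ⊆ B_k ⊆ H_k. If k is stable, B_k = H_k; otherwise B_k is finite. An ordinary index for B_k can be computed from k and D_k, and X decides membership in B_k. So the B_k, taken in the order of an X-recursive enumeration of the admitted numbers (with repetitions permitted), satisfy (i) and (ii).

They include Sc(G). Given L ∈ Sc(G), take the least stable k with H_k = L. If j < k is stable and Rng(s_j) ⊆ L, then L ⊈ H_j, by (2) and the choice of k. So a sufficiently large finite subset of L admits k, and B_k = L.

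For admitted j, let T_j consist of

- the members of Rng(s_j);
- the least member of B_j − B_k, for each admitted k < j for which there is one; and
- all of B_j, if j is unstable.

These are finite subsets of B_j, and they are uniformly X-r.e. Suppose that T_j ⊆ B_k ⊊ B_j with k admitted. By the third clause j is stable, and by the second k > j. But Rng(s_j) ⊆ B_k ⊆ H_k, and D_k ⊆ B_j = H_j. So D_k does not admit k, a contradiction. □

**Lemma 2.** Every tell-tale family relative to X can be enlarged to one in which each finite set is included in some member.

*Proof of Lemma 2.* Add the languages

C_n = {x : x ≤ n, or {0, …, x} ⊆ B_i for some i ≤ n}.

Conditions (i) and (ii) persist. The C_n are closed downward and increase with n. Each is finite, unless B_i = N for some i ≤ n, in which case C_n = N.

Obtain T′_i by adding to T_i the least member of B_i − C_n, for each n ≤ i for which there is one. This excludes T′_i ⊆ C_n ⊊ B_i for n ≤ i. If n > i and C_n ⊆ B_i, then every x ∈ C_n satisfies {0, …, x} ⊆ B_i, so C_n = C_i. Hence T′_i is a tell-tale for B_i in the enlarged family.

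For C_n, enumerate T′_i ∩ C_n for all i ≤ n, and enumerate all of C_n if a number outside C_n is found. If C_n is finite, the result is C_n itself. If C_n = N, the result is a finite set that includes a tell-tale for N. All these enumerations are uniform in X. □

**Lemma 3.** For every tell-tale family relative to X there is an X-learner M with the following properties. It identifies each B_i. Its values have the form g(i), and distinct values are indices for distinct languages. Every sequence whose range is included in some B_i is final for M.

*Proof of Lemma 3.* Let I = {i : B_i ≠ B_j for all j < i}. This set is X-r.e. by (ii), and it contains exactly one number for each language in the family. Let I_n and T_{i,n} be the finite parts of I and T_i enumerated in n steps.

Consider only sequences s whose range is included in some B_i. With n = |s|, let h(s) be the least i ∈ I_n such that T_{i,n} ⊆ Rng(s) ⊆ B_i. If there is none, let h(s) be the first i enumerated in I with Rng(s) ⊆ B_i. This is essentially Angluin's learner. It satisfies Rng(s) ⊆ B_{h(s)}, and also:

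(3) For each i ∈ I there is a finite F_i ⊆ B_i such that h(s) = i for all sufficiently long s with F_i ⊆ Rng(s) ⊆ B_i.

To see this, let F_i consist of T_i together with a member of B_i − B_j for each j < i for which there is one. For any other j < i we have B_i ⊊ B_j, and so T_{j,n} ⊈ B_i for large n. Thus, for long s, i qualifies and no smaller number does.

It remains to arrange that each conjecture is kept forever on some text. Let u_i be the text for B_i whose entry in place n = 0, 1, … is n if n ∈ B_i, and min B_i otherwise. For a sequence r, let t_r be r followed by u_{h(r)}. This is a text for B_{h(r)}.

Assign to each s an initial segment a(s), its *anchor*, as follows. If |s| = 1, then a(s) = s. If a(s) = r, then

a(sx) = r when sx is an initial segment of t_r, and a(sx) = sx otherwise.

Define M(s) = g(h(a(s))). Thus M expects a particular continuation of the data, and consults h again only when the expectation fails. Since h takes its values in I, distinct values of M are indices for distinct languages.

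Let t be a text for B_i, with i ∈ I. If the anchors along t are eventually a fixed r, then t = t_r. So B_{h(r)} = B_i, and h(r) = i. Otherwise the lengths of the anchors tend to infinity, and (3) applies to all but finitely many of them. Either way M converges to g(i).

Finally, given s, let r = a(s). Then s begins t_r, and along t_r the anchor remains r from s onward. So t_r is a witness for s. □

Lemma 1 shows that (b) implies (c). Given (c), apply Lemma 2 and then Lemma 3, with tests as the values of g. Every sequence is final for the resulting machine, and it makes no idle revision. By Proposition 1 it is unimprovable. Each construction is uniform in the programs given to it, which proves the last assertion. □

[2] Lemmas 1 and 2 borrow two ideas from Fulk's (1990) theorem on prudence: indexing languages by candidate locking sequences, and adding either N or its initial segments to a collection. Here the resulting family must also have decidable membership and enumerable tell-tales.

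The witnesses built in Lemma 3 are not isolated texts. Given s, let r = a(s) and i = h(r), and extend s along t_r to a sequence s′ that contains F_i and is long enough for (3). On *every* text for B_i that begins with s′, each anchor from s onward is r or an extension of s′. So M has converged by s on all these texts. A rival that does not conjecture B_i at s is slower, or fails, on all of them.

Lemma 3 also bears on the original notion of efficiency. A machine is *maximally efficient* for a collection if it identifies the collection, and no machine that does so is at least as quick on all its texts and quicker on one.

**Corollary.** Every tell-tale family has a maximally efficient machine.

*Proof.* Take M from Lemma 3, without enlarging the family. All the witnesses constructed there are texts for members of the family. So a rival that is at least as quick on the family conjectures the same language as M on every initial segment of such a text. Since M uses one index per language, it converges no later than the rival. □

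Osherson, Stob, and Weinstein's collection without a maximally efficient machine nevertheless has an unimprovable one. It lies within the family of all sets {3^a} ∪ {2^i : i ∈ N} and {3^a} ∪ {2^i : i ≠ a}, for which {3^a, 2^a} and {3^a} are the respective tell-tales.

### 3.3 Collections without Unimprovable Machines

It is not enough that a collection be identifiable and lie within some uniformly recursive family.

**Proposition 3.** There is an identifiable collection of intervals of N such that every machine identifying it is improved by another machine.

*Proof.* Let L_e = {e + n : W_e has at least n members}. A machine identifies all the L_e by conjecturing a fixed index for L_m, where m is the least datum seen.

Suppose that the L_e belong to a tell-tale family. Then W_e is infinite if and only if there are i and n such that

B_i = {x : x ≥ e}, T_i ⊆ {e, …, e + n}, and W_e has at least n members.

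Indeed, if W_e is infinite, take B_i = L_e and n large. If W_e is finite, such i and n would give T_i ⊆ L_e ⊊ B_i. Thus Inf is Σ⁰₂, which is false. Now apply Propositions 2 and 1. □

The next proposition measures what machines lack.

**Proposition 4.** Every identifiable collection is identified by an unimprovable X-learner if and only if K is recursive in X.

*Proof.* Let M be an unimprovable X-learner that identifies K, and let s be a locking sequence for K. If x ∈ K, then M(sx) = M(s). The converse holds because M is consistent. Since M is total, X decides K.

For the other direction, let a machine identify 𝓛. We may assume it total: on input s, use its value on the longest initial segment of s on which it halts within |s| steps, or 0 if there is none. Lemmas 1–3 and Proposition 1 now yield an unimprovable K-learner that identifies 𝓛. □

### 3.4 Improving a Given Machine

Propositions 2 and 4 preserve what a machine learns, but they may slow it down on some texts. Suppose that no such loss is allowed. Each improvement in Proposition 1 is a simple patch, so one might expect that a modest oracle could finish the job. In fact no hyperarithmetical oracle can.

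**Proposition 5.**

(a) There is a machine M, with scope {N − {0}, N}, such that 𝒪 is recursive in every unimprovable learner M′ ≽ M.

(b) For every machine M there is an unimprovable 𝒪-learner M′ ≽ M.

Hence every machine has an unimprovable X-learner at least as good as itself if and only if 𝒪 is recursive in X.

*Proof.* (a) Put A = N − {0}, and take the trees U_e of Section 2.4. Let S consist of the nonempty initial segments of the sequences

(1, e + 1, z₁ + 1, 1, z₂ + 1, 2, …, z_n + 1, n),

where e, n ≥ 0 and (z₁, …, z_n) ∈ U_e. S is recursive. Write r_e for (1, e + 1). An infinite sequence that begins with r_e and has all its initial segments in S exists just in case U_e has an infinite branch. Any such sequence is a text for A.

An *exit* is a sequence outside S whose nonempty proper initial segments are all in S. Let M give a fixed index for N on exits and on sequences containing 0, and a fixed index for A elsewhere. A text passes through at most one exit, so Sc(M) = {A, N}. Every exit is final for M, as is seen by continuing it with 0, 1, 2, … .

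Let M′ ≽ M be unimprovable. By (\*), M′ conjectures N at every exit. Let p be the value of M′ on the one-term sequence (1).

If U_e has an infinite branch, then M has convergence length 1 on some text for A that begins with r_e. The same must be true of M′. So M′(r_e) = p and W_p = A. Since some U_e does have an infinite branch, W_p = A.

If U_e has no infinite branch, use Proposition 1 to choose a text witnessing that r_e is final for M′. This text passes through an exit that extends r_e, where M′ conjectures N. So M′(r_e) is an index for N, and differs from p.

Therefore U_e has no infinite branch if and only if M′(r_e) ≠ p.

(b) Call s *covered* if Rng(s) is included in a member of Sc(M). The relation W_p ∈ Sc(M) is Π¹₁, since it imposes an arithmetical condition on all texts. Hence being covered is Π¹₁ as well.

A sequence s is final for M just in case M(s) is defined, W_{M(s)} ∈ Sc(M), and there is a text for W_{M(s)} beginning with s on which M is constant from s onward. The last condition is Σ¹₁. So 𝒪 decides which sequences are covered and which are final for M. It also computes the least index for W_p from p.

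We label every sequence with a least index. To begin, give each s that is final for M the least index for W_{M(s)}. Give each uncovered s the least index for Rng(s). Final sequences are covered, so these rules do not conflict. We maintain the following property.

(4) Every labelled, covered s begins a text t for some L ∈ Sc(M) such that all t[n] with n ≥ |s| are labelled with the least index for L.

This holds at the outset, because the later initial segments of a witness for s are themselves final.

Now treat s₀, s₁, … in turn. If s_k is unlabelled, it is covered, so we can find an extension of it that is final for M. Follow this extension from s_k to the first sequence r that already has a label. Give r's label to the sequences passed on the way, including s_k. Since r is covered, (4) supplies a text for r, and the same text serves for the newly labelled sequences.

Let M′(s) be the label of s. Each step adds finitely many labels and changes none, so M′ is total and recursive in 𝒪. If t is a text for L ∈ Sc(M), then all t[n] with n ≥ c(M, t) received the least index for L at the outset. Hence M′ ≽ M.

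By (4), every covered sequence is final for M′. If s is uncovered, so is every sequence with the same range. Thus M′ identifies Rng(s), and any text for Rng(s) that begins with s is a witness for s. Finally, M′ uses only least indices, so it makes no idle revision. By Proposition 1 it is unimprovable. □

The collection in (a) is itself trivial to learn in an unimprovable way: conjecture A until 0 appears. The whole difficulty lies in keeping pace with M, although M revises its conjecture at most three times on any text.

Part (a) also applies to efficiency on a fixed collection. Suppose that a machine at least as quick as M were maximally efficient for {A, N}. The patch of Case 2 in Proposition 1 shows that every sequence would have a witness for it among the texts for A and N. The argument above would then make 𝒪 recursive. So there is no such machine.

## SECTION 4: INFORMANT-IDENTIFICATION

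Languages are now recursive sets, possibly empty. An *informant* for L is an infinite sequence whose range consists of the pairs ⟨x, 1⟩ for x ∈ L and ⟨x, 0⟩ for x ∉ L. Learners act on the nonempty initial segments of informants. Such a sequence s is *compatible* with L if it begins an informant for L. We put Pos(s) = {x : ⟨x, 1⟩ occurs in s}.

Following Osherson, Stob, and Weinstein, we say that M identifies L if, on every informant for L, all of M's conjectures are defined and are tests, and they converge to a test for L. Scope, improvement, finality, and idle revision are defined as before. A sequence is *covered* if it is compatible with a member of Sc(M).

## SECTION 5: UNIMPROVABLE INFORMANT-IDENTIFICATION

### 5.1 Unimprovable Learners

**Proposition 6.** A learner is unimprovable if and only if every sequence is final for it and it makes no idle revision.[3]

*Proof.* Only Case 1 of Proposition 1 needs to be changed. It becomes the case that some s is uncovered. Let M′ agree with M on covered sequences, and give a fixed test for Pos(s) on all others. All its values are tests, and M′ ≽ M. Any informant for Pos(s) eventually contains all the pairs in s, and its initial segments are uncovered from then on. So M′ identifies Pos(s), which is not in Sc(M). □

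[3] The rival just constructed need not be computable from M. For informants we make no claim that rivals can be confined to machines.

### 5.2 Collections with Unimprovable Learners

**Proposition 7.**

(a) An unimprovable machine identifies 𝓛 if and only if 𝓛 is included in a uniformly recursive family.

(b) Every identifiable collection is identified by an unimprovable X-learner if and only if K′ is recursive in X ⊕ K.[4]

*Proof.* We first show that an unimprovable X-learner identifies 𝓛 just in case some X-recursive list of tests contains a test for every member of 𝓛.

The values of such a learner form such a list, since every sequence is final for it. Conversely, given a list, interleave it with tests for the finite sets, and conjecture the first test compatible with the data. This learner identifies every listed language. It keeps each conjecture until the data contradict it. So every sequence is final and no revision is idle. Taking X = ∅ gives (a).

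For necessity in (b), consider the nonempty languages L such that min L is a test for L. A machine identifies them by conjecturing a test for ∅ until the data determine the minimum, and the minimum thereafter. By the recursion theorem, for each recursive R this collection contains a set {e} ∪ {e + 1 + x : x ∈ R}. Take an X-recursive list of tests covering the collection. By shifting the arguments of its tests by all possible amounts, we obtain one covering all the recursive sets.

Let P and Q be disjoint r.e. sets that no recursive set separates. Put x into P_e if, at some stage, x has been enumerated in P while at most x numbers have been enumerated in W_e. If W_e is infinite, P_e is recursive and disjoint from Q. If W_e is finite, P_e contains all but finitely many members of P, so no recursive set separates P_e from Q.

Hence e ∈ Inf just in case some listed test accepts all of P_e and none of Q. For a given test, K decides this. Thus Inf is r.e. in X ⊕ K. Its complement is r.e. in K, so K′ is recursive in X ⊕ K.

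For sufficiency, note that the set of tests is Π⁰₂. Fix a procedure that decides it from X ⊕ K. For each p and n, run the procedure on p for n steps, replacing K by the part of K enumerated in n steps. If it accepts, let Z be the finite set of queries answered "not in K," and list the following program:

> On input x, run p on x while enumerating K. If p returns 0 or 1 before a member of Z appears, return that value. If a member of Z appears first, return 0.

If Z meets K, this program is a test. If not, the oracle answers were correct, so p is a test and the program is a test for W_p. Every test p gives rise to the latter case for large n. So the list consists of tests and covers all the recursive sets. □

[4] Part (a) is little more than Gold's theorem on enumeration. The fact about lists of tests used in (b) goes back, we believe, to Jockusch (1972); it is proved here for completeness.

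### 5.3 Improving a Given Machine

Negative data do not make this problem easier.

**Proposition 8.** Every machine has an unimprovable X-learner at least as good as itself if and only if 𝒪 is recursive in X.

*Proof.* For necessity, take S and r_e from Proposition 5, and replace each entry x by ⟨x − 1, 1⟩. An infinite sequence that stays in S is now an informant for N. Fix an effective list of tests for the cofinite sets.

On S, let M give a fixed test for N. At an exit, let it give the first listed test that is compatible with the data and is not for N. Thereafter it keeps its conjecture until the data contradict it, and then moves to the first compatible test on the list, with N allowed.

M identifies every cofinite set. This is clear for informants that stay in S. On any other informant for a cofinite set, each move after the exit is to a test no later than the first correct one, and no refuted test recurs. Every exit is final, since it can be continued to an informant for the set conjectured there.

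Let M′ ≽ M be unimprovable, and let p be its value on (⟨0, 1⟩). If U_e has an infinite branch, then M′(r_e) = p and W_p = N, as before. If not, any witness for r_e passes through an exit, so M′(r_e) is a test for a set other than N. Hence M′ computes 𝒪.

For sufficiency, repeat the labelling in Proposition 5(b), with informants for texts, least tests for least indices, and Pos(s) for Rng(s). The relevant relations are again decidable from 𝒪, and the argument for covered sequences is unchanged. If s is uncovered, every sequence that is compatible with Pos(s) and contains the pairs in s is uncovered and has the same label. So M′ identifies Pos(s), and s is final for M′. Proposition 6 completes the proof. □

## SECTION 6: CONCLUSION

Table 1 collects the answers. Each entry is both necessary and sufficient.

**TABLE 1**
**Existence of Unimprovable Learners**

| | Text | Informant |
|---|---|---|
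| 𝓛 has an unimprovable machine | 𝓛 lies within a tell-tale family | 𝓛 lies within a uniformly recursive family |
| Every identifiable collection has an unimprovable X-learner | X computes K | X ⊕ K computes K′ |
| Every machine has an unimprovable X-learner at least as good | X computes 𝒪 | X computes 𝒪 |

The first row qualifies the pessimism of Osherson, Stob, and Weinstein. Once scope and speed are weighed together, ideal machines exist for all of Angluin's families, and one can be constructed mechanically from any consistent machine.

The last row supports their pessimism in a different form. Imagine a process, of engineering or of evolution, that accepts a change only if nothing is made worse. Started from the machine of Proposition 5(a), it will always have a further improvement available, and it will never arrive at an ideal machine. To reach one it must accept a loss somewhere.

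The machines of Proposition 2 attend to the order in which data arrive. We do not know which collections have unimprovable machines whose conjectures depend only on the range and length of the input.
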